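# DYNAMIC LOT SIZING WITH SERVICE LEVELS: A FASTER ALGORITHM AND THE SIZE OF EXACT FORMULATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-item uncapacitated lot sizing over $n$ periods, with positive demands and nonnegative costs, in which at most $\kappa\ge1$ periods may end with a backlog. Gade and Küçükyavuz gave an $\mathcal O(n^2\kappa)$ algorithm and an exact extended formulation of size $\mathcal O(n^2\kappa)$. We solve the problem in $\mathcal O(n\kappa+n\log n)$ time in the unit-cost model. For a fixed service level, this lowers the running time from cubic to quadratic. We then show that exact formulations admit no such saving. If $\kappa\le(1-\tau)n$ for a fixed $\tau>0$, then for every positive demand vector, a linear extended formulation that is exact for all nonnegative costs has $\Omega(n^2\kappa)$ inequalities. Finally, we give a relaxation with $\mathcal O(n\kappa\varepsilon^{-1}\log\Delta)$ variables and constraints that is within a factor $1+\varepsilon$ of optimal for all nonnegative costs, where $\Delta$ is the ratio of total to smallest demand.

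**Keywords:** Lot sizing, service levels, dynamic programming, extended formulation, extension complexity

## 1. Introduction

A supplier can usually say how often it is willing to be late more easily than it can put a price on lateness. The Type-I service level, or ready rate, expresses such a commitment: a fraction $\tau$ of the $n$ periods of a contract must end without backlog. Gade and Küçükyavuz [8] added this requirement to deterministic lot sizing. Their problem, LS-SL-I, asks for a cheapest production schedule with at most $\kappa=\lfloor(1-\tau)n\rfloor$ backlog periods.

Their main result is a shortest path representation with $\mathcal O(n\kappa)$ nodes and $\mathcal O(n^2\kappa)$ arcs. It yields an $\mathcal O(n^2\kappa)$ algorithm and a linear program of the same size, SP-SL, that solves the problem [8, Proposition 2 and Theorem 3]. Both bounds are cubic for a fixed service level, and in their multi-item experiments SP-SL ran into memory limits at $n=120$. We ask whether the two bounds can be lowered. For positive demands, nonnegative costs and $1\le\kappa\le n-1$, we obtain the following answers.

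- LS-SL-I can be solved in $\mathcal O(n\kappa+n\log n)$ time (Theorem 4). For $\kappa\ge\log n$ this saves a factor $n$, and it amounts to constant time per node of the network.
- If $\kappa\le(1-\tau)n$ for a fixed $\tau>0$, every exact formulation whose constraints do not depend on the costs has $\Omega(n^2\kappa)$ inequalities, whatever the demands (Theorem 8). Thus the size of SP-SL is optimal up to a constant depending on $\tau$.
- If a gap of $1+\varepsilon$ is allowed, a cost-independent formulation of size $\mathcal O(n\kappa\varepsilon^{-1}\log\Delta)$ suffices, where $\Delta$ is total demand divided by smallest demand (Theorem 9).

Running times count arithmetic operations and comparisons on the data, and standard operations on $\mathcal O(\log n)$-bit words, at unit cost.

### 1.1. Related Literature

Dynamic programming for lot sizing begins with Wagner and Whitin [15], and with Zangwill [17] when backlogging is allowed. Aggarwal and Park [1], Federgruen and Tzur [6] and Wagelmans et al. [14] reduce the time for the basic model to $\mathcal O(n\log n)$. Van Hoesel et al. [13] develop the underlying geometric techniques and apply them to extensions. Recently, Papadopoulos [12] has used matrix searching for piecewise-concave costs with backlogging. None of these models limits the number of backlog periods. Gruson et al. [9] study service level constraints in deterministic lot sizing, and [2] surveys single-item problems. We know of no earlier improvement on the bounds of [8].

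Our algorithm uses the convex hull and lower envelope techniques of [13, 14]. A direct implementation costs a logarithmic factor per state. We remove it by ordering the states by their number of on-time periods and by sharing searches among different backlog counts. The tools for this are the union-find algorithm of Gabow and Tarjan [7] and the storage rule of interval trees [11].

Eppen and Martin [4] turn shortest path recursions into extended formulations. Our lower bound uses the rectangle covering method of Yannakakis [16] and the sunflower lemma [5]. It also uses a budget to tie together two distant choices on a path, an idea that appears in the conditional time lower bounds of Kociumaka and Polak [10] for hop-bounded paths. The grouping of arcs in our relaxation is in the spirit of well-separated pair decompositions [3].

### 1.2. Outline

Section 2 states the model, and Section 2.1 gives the algorithm. Section 3 concerns formulations: Section 3.1 proves the lower bound and Section 3.2 constructs the smaller relaxation. Section 4 lists open questions. Appendix A contains the combinatorial part of the lower bound.

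## 2. Type-I Service Levels

Write $[i,k]=\{i,\dots,k\}$. Let $d_t>0$ be the demand in period $t$, and let $D_t=d_1+\dots+d_t$, with $D_0=0$. The variables $y_t,s_t,r_t$ are production, stock and backlog, and $x_t,w_t,u_t$ are their setup variables. For an integer $\kappa\in[1,n-1]$, LS-SL-I is

$$
\begin{aligned}
\min\ &\sum_{t=1}^n(f_tx_t+a_tw_t+b_tu_t+c_ty_t+h_ts_t+g_tr_t)\\
&s_{t-1}-r_{t-1}+y_t=d_t+s_t-r_t, &&t\in[1,n],\\
&y_t\le D_nx_t,\quad s_t\le(D_n-D_t)w_t,\quad r_t\le D_tu_t, &&t\in[1,n],\\
&\textstyle\sum_{t=1}^n u_t\le\kappa,\qquad s_0=r_0=s_n=r_n=0,\\
&x,w,u\in\{0,1\}^n,\qquad y,s,r\ge0 .
\end{aligned}
$$

All costs are nonnegative. The objective in [8] is the case $b=g=0$.

For $0\le i<j\le k\le n$, the *regeneration interval* $(i,j,k)$ serves periods $[i+1,k]$ by production in period $j$. It has $j-1-i$ backlog periods. A *plan* is a partition of $[1,n]$ into regeneration intervals with at most $\kappa$ backlog periods in total. We identify a plan with the feasible solution whose setup variables indicate its positive flows. The following fact is standard [8, 17].

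**Proposition 1.** *Some plan is an optimal solution of LS-SL-I.*

*Proof.* Fix the setups of an optimal solution and drop the upper bounds on the open arcs. What remains is an uncapacitated single-source flow problem with nonnegative costs, so routing along a shortest path arborescence is optimal. The periods below each production arc of the arborescence form an interval. Closing unused setups gives a plan of no greater cost. □

### 2.1. Solution Algorithm

The cost of the interval $(i,j,k)$ is

$$
f_j+c_j(D_k-D_i)+\sum_{t=i+1}^{j-1}\big(b_t+g_t(D_t-D_i)\big)+\sum_{t=j}^{k-1}\big(a_t+h_t(D_k-D_t)\big).
$$

Let $H_t,\Gamma_t,A_t,B_t$ be the sums over $l\in[1,t]$ of $h_l$, $g_l$, $a_l-h_lD_l$ and $b_l+g_lD_l$, respectively. Then this cost equals $\alpha_i+\beta_j+\gamma_k-\bar p_jD_i+p_jD_k$, where

$$
\begin{gathered}
\alpha_i=\Gamma_iD_i-B_i,\qquad \beta_j=f_j+B_{j-1}-A_{j-1},\qquad \gamma_k=A_{k-1}+H_{k-1}D_k,\\
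\bar p_j=c_j+\Gamma_{j-1},\qquad p_j=c_j-H_{j-1}.
\end{gathered}
$$

These numbers take $\mathcal O(n)$ time to compute.

For $m\in[1,n]$ and $0\le q\le\kappa_m:=\min\{\kappa,n-m\}$, let $F(m,q)$ be the least cost of partitioning $[1,m+q]$ into regeneration intervals with exactly $q$ backlog periods. Thus $m$ counts the on-time periods. Put $G(1,q)=\beta_{1+q}$. Then

$$
G(m,q)=\beta_{m+q}+\min_{0\le q'\le q}\big\{F(m-1,q')+\alpha_{m-1+q'}-\bar p_{m+q}D_{m-1+q'}\big\}\quad(m\ge2) \tag{1}
$$

defines the remaining values of $G$, and

$$
F(m,q)=\gamma_{m+q}+\min_{1\le m'\le m}\big\{G(m',q)+p_{m'+q}D_{m+q}\big\}. \tag{2}
$$

To see this, let the last interval be $(i,j,m+q)$, write $j=m'+q$, and let $[1,i]$ contain $q'$ backlog periods. Then $q-q'=j-1-i$, so $i=m'-1+q'$. Every interval has an on-time period, so $m'=1$ exactly when $i=0$. All values in (1)–(2) are finite, and the optimal cost is $\min_{q\le\kappa}F(n-q,q)$.

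We compute in *stages* $m=1,\dots,n$. In this order, all the data for (1) are known when a stage starts, so its minima can be found together.

**Proposition 2.** *Suppose we are given reals $X_0<\dots<X_K$, reals $V_0,\dots,V_K$, and reals $\lambda_0,\dots,\lambda_K$ together with their sorted order. Then minimizers of $V_i-\lambda_qX_i$ over $i\in[0,q]$ can be found for all $q\in[0,K]$ in $\mathcal O(K+1)$ total time.*

*Proof.* Let $\theta_0=-\infty$ and $\theta_i=\max_{l<i}(V_i-V_l)/(X_i-X_l)$. This is the slope of the last edge of the lower convex hull of the points $(X_l,V_l)$, $l\le i$. One left-to-right hull scan therefore gives all $\theta_i$ in linear time. The index $i$ minimizes $V_l-\lambda X_l$ over $l\le i$ if and only if $\theta_i\le\lambda$. Hence the largest $i\le q$ with $\theta_i\le\lambda_q$ is a minimizer for $q$.

Process the indices $q$ by nonincreasing $\lambda_q$. Find the largest undeleted $i\le q$. If $\theta_i>\lambda_q$, delete $i$ and repeat; otherwise report $i$. A deleted index fails the test for all later queries too, and index $0$ is never deleted. The $\mathcal O(K+1)$ searches and deletions are finds and unions of adjacent intervals on a fixed path. By [7], any $M$ such operations on a path with $K+1$ nodes take $\mathcal O(M+K)$ time. □

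For (2), we call the states with a given $q$ a *layer*. In stage $m$, layer $q$ receives the line

$$
\ell_{q,j}(\xi)=G(j-q,q)+p_j\xi,\qquad j=m+q,
$$

and it needs the minimum at $\xi=D_j$ of all the lines it has received. The slope of $\ell_{q,j}$ does not depend on $q$. Sort the periods once by nonincreasing $p_j$, and let $\rho(j)\in[1,n]$ be the resulting *rank* of $j$ and of its lines.

We store lines in *envelope lists*, as in [13]. Such a list is doubly linked and ordered by rank, and each member is the unique lowest member at some real $\xi$. It supports two operations.

- *Insertion, given the neighbors of the new line in rank order.* Discard the new line if it is nowhere strictly below the minimum of its neighbors. Otherwise link it in, and remove adjacent members for as long as they fail the same test.
- *Evaluation at $\xi$, for nondecreasing arguments $\xi$.* Remove the first member while the second is at most as high at $\xi$. Then return the first member, or $+\infty$ if the list is empty. A removed line is not needed at any larger argument, since its successor has smaller slope.

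Each test takes constant time, and a line is removed from a list at most once. Both operations therefore take constant amortized time. The remaining cost lies in finding the neighbors, and we share it among $L=\lceil\log_2n\rceil$ layers.

**Proposition 3.** *After $\mathcal O(nL)$ initialization, up to $L$ sorted lists of elements of $[1,n]$ can be maintained with the following bounds. Linking or unlinking an element at a known position takes $\mathcal O(1)$ time. For a value $\rho$ in none of the lists, the neighbors of $\rho$ in all the lists are found in $\mathcal O(L)$ total time.*

*Proof.* Add sentinels $0$ and $n+1$ to every list. Take the smallest complete binary tree whose leaves $0,1,2,\dots$ include $n+1$. For an internal node $v$, let $\mu_v$ be the half-integer separating the leaves of its two subtrees. Two consecutive members $e<e'$ of a list form a *gap*, which we store at their lowest common ancestor $v$. Since $e<\mu_v<e'$, a node holds at most one gap of each list.

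Each node keeps an array of its gaps and an $L$-bit word indicating the lists that have a gap there. Tables of size $\mathcal O(n)$ give the highest and lowest set bit of a word in constant time. Applied to the exclusive-or of two leaves, they also give lowest common ancestors. An update creates or destroys three gaps in total, so it takes constant time.

Let $\rho$ lie in the gap $(e,e')$ of some list, stored at $v$. Then $v$ is an ancestor of the leaf $\rho$. Suppose that $\mu_v<\rho$. Any lower ancestor $v'$ of $\rho$ with $\mu_{v'}<\rho$ satisfies $e<\mu_v<\mu_{v'}<\rho<e'$, so it holds no gap of this list. Thus $v$ is the lowest ancestor of $\rho$ that has $\mu_v<\rho$ and holds a gap of the list. The case $\mu_v>\rho$ is symmetric.

Walk upward through the ancestors with $\mu_v<\rho$, keeping a word that indicates the lists not yet met. At each node, intersect this word with the word of the node, read the gaps of the newly met lists, and clear their bits. This takes constant time per node and per list. Repeat for the ancestors with $\mu_v>\rho$. Each list now has at most two candidate gaps, and we select the one containing $\rho$. □

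**Theorem 4.** *With positive demands and nonnegative costs, LS-SL-I can be solved in $\mathcal O(n\kappa+n\log n)$ time. The same run gives the optimal value for every backlog limit in $[0,\kappa]$.*

*Proof.* In each stage we first evaluate (1) by Proposition 2. The sorted order of $\bar p_m,\dots,\bar p_{m+\kappa_m}$ changes between stages by one deletion and at most one insertion. After an initial sort, this part takes $\mathcal O(\kappa)$ time per stage.

For (2), split the periods into *blocks* of $L$ consecutive periods and the layers into *groups* of $L$ consecutive layers; the last block and group may be shorter. Each layer has one *main* envelope list, and one *local* envelope list per block.

When $\ell_{q,j}$ is received, it is inserted at once into the local list of layer $q$ for the block of $j$. The members of a local list are recorded in an $L$-bit word, whose positions follow the rank order within the block. Neighbors are then found in constant time by masking and taking a highest or lowest set bit.

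Insertions into main lists are delayed. Consider a group with first layer $q_0$. At the end of stage $m$, if $j=m+q_0\le n$, we insert $\ell_{q,j}$ into the main list of every layer $q<j$ of the group. This line is known, because it was received in stage $j-q\le m$. All these lines have rank $\rho(j)$, so one search from Proposition 3 finds all their neighbors.

Now consider layer $q$ of this group in stage $m$, and let $k=m+q$. All its lines with $j\le m-1+q_0$ have been inserted into its main list. The other lines it has received satisfy $k-L<j\le k$, so they belong to the block of $k$ or to the preceding block. Evaluating these two local lists and the main list at $D_k$ gives the minimum in (2). The arguments at which any one list is evaluated increase, as required.

The list operations take constant amortized time per state. Initialization and searches take $\mathcal O(nL)$ time for each of the $\lceil(\kappa+1)/L\rceil$ groups. With sorting, the total is $\mathcal O(n\kappa+n\log n)$. The prefix minima of $F(n-q,q)$ are the optimal values for the limits in $[0,\kappa]$, and the stored minimizers give an optimal plan. □

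## 3. Extended Formulations

Fix $n$, $\kappa$ and the demands. A *formulation* is a polyhedron $P$ with an affine map $\pi$ to the space of $(x,y,s)$. We call it *exact* if, for all $f,c,h\ge0$, the minimum of $(f,c,h)\cdot\pi(\xi)$ over $\xi\in P$ is the optimal value of LS-SL-I with $a=b=g=0$.

This is a weak requirement. It is met by SP-SL [8, Theorem 3] and by every extended formulation of the convex hull of the feasible solutions. Both $P$ and $\pi$ may depend arbitrarily on the demands, and we do not count variables or equations in the lower bound.

### 3.1. A Lower Bound for Exact Formulations

Call a function on the set of plans *admissible* if it has the form

$$
\phi=\phi_0+f\cdot x+c\cdot y+h\cdot s,\qquad \phi_0\in\mathbb R,\quad f,c,h\ge0 .
$$

Since $\sum_ty_t=D_n$, the sign condition on $c$ can be dropped without changing this class. With $Y_t=y_1+\dots+y_t$, the function $r_t=s_t+D_t-Y_t$ is therefore admissible. We begin with a version of the covering argument of [16].

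**Proposition 5.** *Suppose that an exact formulation has $N$ inequalities. Then there is a family $\mathcal R$ of at most $N+3n+1$ sets of plans with the following property. If $\phi$ is admissible and nonnegative on all plans, and $\phi(v)>0$, then some $R\in\mathcal R$ contains $v$ and has $\phi>0$ throughout $R$.*

*Proof.* Let $\bar v$ be the $(x,y,s)$ part of a plan $v$. It lies in the polyhedron $\pi(P)+\mathbb R^{3n}_+$. Otherwise a separating hyperplane would give nonnegative costs under which $v$ is cheaper than every point of $P$. Choose $\xi_v\in P$ with $\pi(\xi_v)\le\bar v$.

Consider the following nonnegative functions of $v$: the $N$ slacks at $\xi_v$, the $3n$ components of $\bar v-\pi(\xi_v)$, and the constant $1$. Let $\mathcal R$ consist of their supports.

If $\phi$ is admissible and nonnegative on all plans, then Proposition 1 and exactness give $\phi_0+(f,c,h)\cdot\pi(\xi)\ge0$ on $P$. By Farkas' lemma, this expression equals, on $P$, a nonnegative combination of the slacks and $1$. Hence $\phi$ is a nonnegative combination of the functions above. If $\phi(v)>0$, some term of the combination is positive at $v$, and its support is the required set. □

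Next we single out plans with four setups. Assume $\nu:=n-\kappa\ge4$, and put $T=\lfloor(\nu-1)/3\rfloor$. Let

$$
I_1=[1,\min\{T,\kappa+1\}],\quad I_2=[T+1,2T],\quad I_3=[2T+1,3T],\quad I=I_1\times I_2\times I_3 .
$$

We identify $\mathbf j=(j_1,j_2,j_3)\in I$ with the plan that produces in periods $j_1,j_2,j_3,n$ to serve, respectively,

$$
[1,j_2-1],\quad[j_2,j_3-1],\quad[j_3,k],\quad[k+1,n], \tag{3}
$$

where $k=\nu-2+j_1$. Here $3T\le k\le n-1$, and the number of backlog periods is $(j_1-1)+(n-1-k)=\kappa$. Define strictly increasing functions $Z_e$ on $I_e$ by $Z_1(t)=D_{\nu-2+t}$ and $Z_e(t)=D_{t-1}$ for $e=2,3$. In the plan $\mathbf j$,

$$
y_{j_1}=Z_2(j_2),\qquad y_{j_2}=Z_3(j_3)-Z_2(j_2),\qquad y_{j_3}=Z_1(j_1)-Z_3(j_3). \tag{4}
$$

The service constraint thus makes the third lot depend on the first setup, which closes a cycle. With subscripts $e$ read modulo $3$, call a function on $I$ *cyclic* if it has the form

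$$
\sigma(\mathbf j)=\sum_{e=1}^3\big(\eta_e(j_e)+\lambda_e(j_e)Z_{e+1}(j_{e+1})\big)
$$

for some real functions $\eta_e,\lambda_e$ on $I_e$.

**Proposition 6.** *Every nonnegative cyclic function on $I$ is the restriction of an admissible function that is nonnegative on all plans.*

*Proof.* We cut $I$ out of the set of plans with three admissible functions. The first is

$$
\phi_1=\sum_{t\notin I_1\cup I_2\cup I_3\cup\{n\}}x_t+\sum_{t=T}^{3T}r_t+s_{n-1}\ \ge0 .
$$

Let $\mathcal P_1$ be the set of plans on which it vanishes. Such a plan produces in $I_1$, because $r_T=0$, and in period $n$, because $s_{n-1}=0$.

For $e=2,3$, choose $\Theta_e$ with $D_{eT-1}<\Theta_e<D_{eT}$, and define the admissible function

$$
\psi_e=Y_{(e-1)T}-\Theta_e+\sum_{t\in I_e}(\Theta_e-D_{t-1})x_t .
$$

Take a plan in $\mathcal P_1$. If it has no setup in $I_e$, then $Y_{(e-1)T}=Y_{eT}\ge D_{eT}$, so $\psi_e>0$. Otherwise let $j$ be its first setup in $I_e$. No stock enters a production period of a plan, and $r_{j-1}=0$, so $Y_{(e-1)T}=Y_{j-1}=D_{j-1}$. Hence $\psi_e=\sum_{t\in I_e,\,t>j}(\Theta_e-D_{t-1})x_t$, where all coefficients are positive. It follows that

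$$
\phi_2=\sum_{t\in I_1}x_t-1+\psi_2+\psi_3
$$

is nonnegative on $\mathcal P_1$, and vanishes exactly when each $I_e$ contains one setup $j_e$. Let $\mathcal P_2\subseteq\mathcal P_1$ be this zero set.

A plan in $\mathcal P_2$ has the form (3) for some $k$, and the service constraint gives $k\ge\nu-2+j_1$. On $\mathcal P_2$, the admissible function

$$
\phi_3=Y_{n-1}-D_n+\sum_{t\in I_1}(D_n-Z_1(t))x_t
$$

equals $D_k-Z_1(j_1)\ge0$. All plans of $I$ belong to $\mathcal P_2$, so the zero set of $\phi_3$ in $\mathcal P_2$ is exactly $I$.

Now let $\sigma\ge0$ be cyclic. Put $\eta'_1=\eta_1$ and $\eta'_e=\eta_e+\lambda_eZ_e$ for $e=2,3$. By (4), the function

$$
\sum_{e=1}^3\sum_{t\in I_e}\big(\eta'_e(t)x_t+\lambda_e(t)y_t\big)+M\Big(\sum_{t=1}^nx_t-4\Big)
$$

agrees with $\sigma$ on $I$, and it is admissible for large $M$. There are finitely many plans. Adding a large multiple of $\phi_3$ therefore makes the function nonnegative on $\mathcal P_2$. Adding a large multiple of $\phi_2$ then makes it nonnegative on $\mathcal P_1$, and adding a large multiple of $\phi_1$ makes it nonnegative on all plans. The values on $I$ do not change. □

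The next statement shows that a set in Proposition 5 can serve, on average, only a bounded number of the plans in $I$.

**Proposition 7.** *There is an absolute constant $C$ with the following property. For each $\mathbf v\in I$ there is a random nonnegative cyclic function $\sigma_{\mathbf v}$ with $\sigma_{\mathbf v}(\mathbf v)=1$, such that every $R\subseteq I$ satisfies*

$$
\sum_{\mathbf v\in R}\Pr[\sigma_{\mathbf v}>0\text{ throughout }R]\le C .
$$

*Proof.* See Appendix A. □

**Theorem 8.** *Let $1\le\kappa\le n-4$ and $T=\lfloor(n-\kappa-1)/3\rfloor$. For every positive demand vector, every exact formulation has at least*

$$
\frac{T^2\min\{T,\kappa+1\}}{C}-3n-1
$$

*inequalities. In particular, if $\kappa\le(1-\tau)n$ for a fixed $\tau>0$, the least number of inequalities in an exact formulation is $\Theta(n^2\kappa)$.*

*Proof.* Let the formulation have $N$ inequalities, and take $\mathcal R$ from Proposition 5. Fix $\mathbf v\in I$. By Propositions 5 and 6, for every outcome of $\sigma_{\mathbf v}$ some $R\in\mathcal R$ contains $\mathbf v$ and has $\sigma_{\mathbf v}>0$ throughout $R\cap I$. Therefore

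$$
1\le\sum_{R\in\mathcal R:\ \mathbf v\in R}\Pr[\sigma_{\mathbf v}>0\text{ throughout }R\cap I].
$$

Summing over $\mathbf v$ and applying Proposition 7 to each $R\cap I$ gives $|I|\le C(N+3n+1)$, which is the first claim. If $\kappa\le(1-\tau)n$, then $T\ge\tau n/3-1$, so the bound is $\Omega(n^2\kappa)$. SP-SL gives the matching upper bound. □

### 3.2. A Smaller Relaxation

Theorem 8 depends on exactness. Let $\Delta=D_n/\min_td_t$, and let $\mathrm{OPT}$ be the optimal value of LS-SL-I.

**Theorem 9.** *For positive demands and $0<\varepsilon\le1$, there is a linear system with $\mathcal O(n\kappa\varepsilon^{-1}\log\Delta)$ variables and constraints, independent of the costs, whose projection onto $(x,w,u,y,s,r)$ contains every plan. For all nonnegative costs, its optimal value lies between $\mathrm{OPT}/(1+\varepsilon)$ and $\mathrm{OPT}$.*

*Proof.* Choose units so that $\min_td_t=1$. We start from the network of [8], indexed by the number $q\in[0,\kappa]$ of backlog periods used. Its nodes are $(i,q)$ for $i\in[0,n]$, and $(j',q)$, $(j'',q)$ for $j\in[1,n]$. The source is $(0,0)$, and the nodes $(n,q)$ are joined to a common sink. Each arc carries a vector in the space of $(x,w,u,y,s,r)$, whose unlisted entries are zero.

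- A backlog arc $(i,q)\to(j',q+j-1-i)$, for $i<j$, carries $y_j=D_{j-1}-D_i$, and $u_t=1$, $r_t=D_t-D_i$ for $t\in[i+1,j-1]$.
- A production arc $(j',q)\to(j'',q)$ carries $x_j=1$ and $y_j=d_j$.
- A stock arc $(j'',q)\to(k,q)$, for $j\le k$, carries $y_j=D_k-D_j$, and $w_t=1$, $s_t=D_k-D_t$ for $t\in[j,k-1]$.

The sums of these vectors along source–sink paths are exactly the plans. We replace the stock arcs with $j<k$ and the backlog arcs with $i<j-1$ by two-arc paths through new nodes, called *hubs*. Let $K=\lceil1/\varepsilon\rceil$. Below, $\delta$ ranges over the powers of two with $1/2\le\delta\le\Delta/2$, and $z$ ranges over the integer multiples of $\delta/K$. Only hubs with both an entering and a leaving arc are kept.

A *stock hub* $(q,\delta,z)$ has the following arcs.

- An arc enters from $(j'',q)$ if $\delta\le z-D_j\le4\delta$. It carries $y_j=z-D_j$, and $w_t=1$, $s_t=z-D_t$ for all $t\ge j$ with $D_t\le z-\delta$.
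- An arc leaves to $(k,q)$ if $z\le D_k<z+\delta/K$. It carries $w_t=1$, $s_t=D_k-D_t$ for all $t<k$ with $D_t>z-\delta$.

On a path through this hub, $D_j\le z-\delta<z\le D_k$. So $j<k$, and the two sets of periods $t$ partition $[j,k-1]$. Whenever $D_t\le z-\delta$, we have $0\le D_k-z<\varepsilon\delta\le\varepsilon(z-D_t)$. Hence the vector $\tilde V$ of the two-arc path and the vector $V$ of the stock arc with the same ends satisfy

$$
\tilde V\le V\le(1+\varepsilon)\tilde V. \tag{5}
$$

Conversely, given $j<k$, choose $\delta$ with $2\delta\le D_k-D_j<4\delta$, and round $D_k$ down to a multiple $z$ of $\delta/K$. Then both arcs exist.

A *backlog hub* $(m,\delta,z)$ is the mirror image.

- An arc enters from $(i,q)$ if $i-q=m$ and $z-\delta/K<D_i\le z$. It carries $u_t=1$, $r_t=D_t-D_i$ for all $t>i$ with $D_t<z+\delta$.
- An arc leaves to $(j',q')$ if $j-1-q'=m$ and $\delta\le D_{j-1}-z\le4\delta$. It carries $y_j=D_{j-1}-z$, and $u_t=1$, $r_t=D_t-z$ for all $t<j$ with $D_t\ge z+\delta$.

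A path through this hub has $i<j-1$ and $q'=q+j-1-i$, so its ends are those of a backlog arc. It satisfies (5), because $0\le z-D_i<\varepsilon(D_t-z)$ whenever $D_t\ge z+\delta$. Every backlog arc with $i<j-1$ arises in this way: choose $\delta$ with $2\delta\le D_{j-1}-D_i<4\delta$, and round $D_i$ up.

For each of the $\mathcal O(\log\Delta)$ values of $\delta$, each original node meets $\mathcal O(K)$ new arcs. The new network is acyclic and has $\mathcal O(n\kappa K\log\Delta)$ arcs. Our system requires $\varphi\ge0$ to be a unit source–sink flow in it, and

$$
(x,w,u,y,s,r)\ge\sum_e\varphi_e\tilde V_e ,
$$

where $\tilde V_e$ is the vector on arc $e$. By (5), every plan is at least the vector of some path, so it lies in the projection. For nonnegative costs, the optimal value of the system is the cost of a shortest path. By (5) again, this path corresponds to a plan that costs at most $1+\varepsilon$ times as much. □

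If $\varepsilon$ is fixed and the ratio of largest to smallest demand is polynomial in $n$, the system has $\mathcal O(n\kappa\log n)$ variables and constraints. As for SP-SL, this count is not a bound on the number of nonzero coefficients.

## 4. Conclusions

For a fixed service level $\tau\in(0,1)$, positive demands and nonnegative costs, LS-SL-I can be solved in $\mathcal O(n^2)$ time, while its smallest exact formulation has $\Theta(n^3)$ inequalities. Without the service constraint, formulations of size $\mathcal O(n^2)$ exist [8]. This single constraint therefore raises the size of exact formulations by a factor of order at least $n$. For polynomially bounded demand ratios, any fixed relative gap brings the size back to $\mathcal O(n^2\log n)$.

We have not proved a lower bound on running time, and it is open whether the term $n\kappa$ in Theorem 4 can be reduced. It is also open whether Theorem 9 needs its dependence on $\Delta$. We have not tested that relaxation computationally on multi-item instances.

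## Appendix A. Proof of Proposition 7

**Step 1. The functions.** Fix $\mathbf v=(v_1,v_2,v_3)\in I$. Give every period $t\in I_1\cup I_2\cup I_3$ a label $\chi(t)\in\{-1,0,1\}$. The periods $v_1,v_2,v_3$ get label $-1$, and all other labels are independent and uniform. With $E_e(t)=Z_e(t)-Z_e(v_e)$, define

$$
\Pi(\mathbf j)=\sum_{e=1}^3\Big(|E_{e+1}(j_{e+1})|-\chi(j_e)E_{e+1}(j_{e+1})\Big).
$$

This function is cyclic, and each summand is nonnegative. Since the $Z_e$ are strictly increasing, $\Pi(\mathbf j)=0$ if and only if, for each $e$,

$$
j_{e+1}=v_{e+1}\quad\text{or}\quad\chi(j_e)=\operatorname{sgn}(j_{e+1}-v_{e+1}). \tag{A.1}
$$

Call a period $t$ *marked* in the following cases:

- $t\in I_1$, $t<v_1$ and $\chi(t)=1$;
- $t\in I_2$, $t<v_2$ and $\chi(t)=0$;
- $t\in I_3$ and $\chi(t)=1$.

No $v_e$ is marked. If $j_e$ and $j_{e+1}$ are both marked, then (A.1) fails for $e$. Indeed, for $e=1$ and $e=3$ the label is $1$ and the sign is $-1$, while for $e=2$ the label is $0$ and $j_3\ne v_3$. Any two coordinates are cyclically consecutive, so a triple with $\Pi(\mathbf j)=0$ has at most one marked coordinate. Hence, for large $M$,

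$$
\sigma_{\mathbf v}(\mathbf j)=1-|\{e:j_e\text{ is marked}\}|+M\,\Pi(\mathbf j)
$$

is a nonnegative cyclic function with $\sigma_{\mathbf v}(\mathbf v)=1$. It vanishes at every $\mathbf j$ that satisfies (A.1) for all $e$ and has exactly one marked coordinate.

**Step 2. Their zeros.** Each row of the table gives a sign pattern of $\mathbf j-\mathbf v$, and labels under which $\mathbf j$ is such a zero. The symbols $\omega,\omega'\in\{-,+\}$ are arbitrary signs.

| Signs of $\mathbf j-\mathbf v$ | $(\chi(j_1),\chi(j_2),\chi(j_3))$ | Marked coordinate |
|---|---|---|
| $(+,\omega,\omega')$ | $(\omega,\omega',+)$ | $j_3$ |
| $(0,-,\omega)$ | $(-,\omega,+)$ | $j_3$ |
| $(\omega,0,-)$ | $(+,-,\omega)$ | $j_3$ if $\omega=+$, otherwise $j_1$ |
| $(-,\omega,0)$ | $(\omega,0,-)$ | $j_1$ if $\omega=+$, otherwise $j_2$ |
| $(-,0,0)$ | $(+,-,-)$ | $j_1$ |
| $(0,-,0)$ | $(-,0,-)$ | $j_2$ |
| $(0,0,-)$ | $(-,-,+)$ | $j_3$ |

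Wherever $j_e=v_e$, the table asks for the label $-1$, which is the fixed label of $v_e$. Thus, if $\mathbf j-\mathbf v$ has a listed pattern, the required labels occur with probability at least $1/27$. This event depends only on the labels of the coordinates of $\mathbf j$ that differ from those of $\mathbf v$.

Each proper subset of $\{1,2,3\}$ is the set of zero positions of exactly one sign pattern in the table. That pattern prescribes the sign in exactly one of the remaining positions.

**Step 3. Counting.** Fix $R\subseteq I$, and write $p(\mathbf v)=\Pr[\sigma_{\mathbf v}>0\text{ throughout }R]$. Since the $I_e$ are disjoint, we may regard triples as three-element sets. A *sunflower* is a family of distinct sets in which all pairs have the same intersection. By [5], every family of more than $6l^3$ three-element sets contains a sunflower with $l+1$ members.

Consider a sunflower in $R$ with $l+1\ge2$ members. In each position, its members either all agree or are pairwise different. The positions where they agree form a proper subset of $\{1,2,3\}$ and so select a row of the table. In the position where this row prescribes a sign, let $\mathbf v$ be the smallest member if the sign is $+$, and the largest if it is $-$.

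For each of the other $l$ members $\mathbf j$, the difference $\mathbf j-\mathbf v$ has the pattern of the selected row. Apart from the periods they share with $\mathbf v$, these members are disjoint. Their $l$ events from Step 2 are therefore independent. Each event gives a zero of $\sigma_{\mathbf v}$ in $R$, so $p(\mathbf v)\le(26/27)^l$.

Consequently, the set $\{\mathbf v\in R:p(\mathbf v)>(26/27)^l\}$ contains no sunflower with $l+1$ members, and it has at most $6l^3$ elements. Every $\mathbf v$ with $p(\mathbf v)>0$ satisfies $(26/27)^l<p(\mathbf v)\le(26/27)^{l-1}$ for some $l\ge1$. Hence

$$
\sum_{\mathbf v\in R}p(\mathbf v)\le\sum_{l\ge1}6l^3\Big(\frac{26}{27}\Big)^{l-1}=:C<\infty. \qquad\square
$$
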